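# Distributed Online Composite Optimization With Private Regularizers: Optimal Regret and a Quadratic Communication Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies online composite optimization over a network in which each node has time-varying losses and a fixed regularizer that no other node knows. Existing regret bounds multiply $\sqrt T$ by the Lipschitz constant of the regularizers. We show that the price of private regularizers need only be paid once. With messages of $O(d)$ numbers, a cutting-plane form of mirror descent attains regret $O(\sqrt{\Delta T})+\tilde O(\Delta d)$, where $d$ is the dimension and $\Delta$ is the time the network needs to form a sum. The Lipschitz constant of the regularizers enters only through a logarithm. We then prove that both terms are necessary.

The necessity of the second term follows from our main theorem. Two parties must exchange $\tilde\Omega(d\min\{1/\epsilon,d\})$ bits to minimize the sum of their Lipschitz convex functions to accuracy $\epsilon$. This holds for all randomized protocols and any number of rounds. Up to logarithmic factors, it closes the gap between $d$ and $d^2$ left by Tsitsiklis and Luo in 1987.

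## I. Introduction

Distributed multi-agent optimization asks a network of nodes to minimize a sum of privately held functions by exchanging short messages [1], [2]. In estimation and learning, each function is often composite: a loss that fits the data plus a nonsmooth regularizer that encodes structure or constraints [3]. When data arrive over time, the losses change while the regularizers stay fixed, and performance is measured by regret [4].

We consider the problem
$$
\min_{x\in\mathcal K}\ \sum_{t=1}^T f_t(x),\qquad f_t(x):=\frac1m\sum_{i=1}^m\big(\ell_{i,t}(x)+r_i(x)\big).\tag{1}
$$
Here $\mathcal K\subset\mathbb R^d$ is convex. The $G_\ell$-Lipschitz loss $\ell_{i,t}$ and the $G_r$-Lipschitz regularizer $r_i$ are known only to node $i$.

Yuan, Hong, Ho and Xu [5] analyzed distributed mirror descent for (1) with a common regularizer. They noted that the method also applies when the regularizers differ, and they asked for order-optimal upper and lower bounds. Their regret bound is proportional to $(G_\ell+G_r)\sqrt T$. The dependence on the network has since been determined for non-composite losses [6], [7], but applying those results to (1) again gives the factor $G_\ell+G_r$. The closest centralized result we know is due to Mhammedi [8]. For a constraint set accessed through a separation oracle, it has leading term $\tilde O(\sqrt{dT})$.

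A lower bound for (1) must account for the communication needed to reconcile the regularizers. Tsitsiklis and Luo [9] showed that minimizing a sum of two convex functions takes $\Omega(d\ln(1/\epsilon))$ bits, and that $O(d^2\ln^2(d/\epsilon))$ bits suffice. The multi-round lower bounds in [10]–[12] restrict the vectors that a node may compute, and removing this restriction was posed as a problem in [10]. Linear regression requires $\Omega(d)$ matrix-vector products [13], but a message can be any function of a node's data. Quadratic bit bounds are known over finite fields [14] and for exact rational solutions [15], and these rest on exact arithmetic. We know of no earlier nearly quadratic bound at inverse-polynomial accuracy.

Our contributions are the following.

- First, we give an algorithm with regret $O(\sqrt{\Delta T}+\Delta d\ln((1+G_r/G_\ell)T))$, in units set by the losses and the domain. The leading term is that of mirror descent without regularizers. The algorithm works in any norm and uses one value and one subgradient of each regularizer every $\Delta$ rounds.
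- Second, we prove that two-party convex optimization requires $\Omega(d\min\{1/\epsilon,d\}/\ln^4d)$ bits. In particular, the center-of-gravity protocol of [9] is optimal up to logarithmic factors at accuracy $1/d$.
- Third, we deduce a matching regret lower bound. For $G_r\ge dG_\ell$ and messages of $O(d)$ numbers, the minimax regret on the Euclidean ball is $\min\{T,\sqrt{\Delta T}+\Delta d\}$, up to constants and logarithmic factors in the term $\Delta d$.

Section II states the model. Section III presents the algorithm and its regret, Section IV proves the lower bounds, and Section V concludes.

*Notation and Terminology:* The dual of a norm $\|\cdot\|$ is $\|\cdot\|_*$, and $\mathrm{KL}$ is relative entropy. The symbol $c$ denotes positive absolute constants that may change from line to line. A tilde over $O$ or $\Omega$ hides logarithmic factors. In Section IV and Appendices C and D, $\|\cdot\|$ is the Euclidean norm for vectors and the operator norm for matrices.

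## II. Problem Setting

### A. The Problem

In round $t$, node $i$ chooses $x_{i,t}\in\mathcal K$, observes $\ell_{i,t}$, and then sends a message along each of its currently active edges. The regularized regret of node $j$ is
$$
\mathrm{Reg}_j(T):=\sum_{t=1}^T\big(f_t(x_{j,t})-f_t(x^\star)\big),
$$
where $x^\star$ solves (1). This is $T/m$ times the average regularized regret of [5]. We write $r=\frac1m\sum_i r_i$ and $\kappa=G_r/G_\ell$.

### B. Communication Model

Each message has $b$ bits. Local computation is unrestricted, and the nodes may share random coins.

We also use the standard two-party model. Alice and Bob exchange bits that are measurable functions of their own inputs, public coins and earlier bits. The *cost* of a protocol is the largest total number of bits it exchanges. Once the coins are fixed, a protocol of cost $C$ partitions the input pairs into at most $2^C$ product sets, one for each transcript.

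### C. Assumptions

**Assumption 1.** Time is divided into *epochs* of $\Delta$ rounds. If each node holds an integer vector at the start of an epoch, then all nodes can learn the sum by its end, using messages that each contain one partial sum.

On a fixed connected undirected graph, a spanning tree gives $\Delta$ at most twice the diameter. On the $B$-strongly connected time-varying networks of [5], flooding the vectors in turn gives $\Delta=m(m-1)B$.

**Assumption 2.** The set $\mathcal K$ is compact and convex, has nonempty interior, contains $0$, and lies in $\{\|x\|\le R\}$.

**Assumption 3.** On $\mathcal K$, each $\ell_{i,t}$ is convex and $G_\ell$-Lipschitz, with $G_\ell>0$. Each $r_i$ is convex and $G_r$-Lipschitz, and $r_i\ge r_i(0)=0$.

**Assumption 4.** The nodes share a continuous function $\omega$ that is $1$-strongly convex on $\mathcal K$ with respect to $\|\cdot\|$. Put $D_\omega^2=\max_{\mathcal K}\omega-\min_{\mathcal K}\omega$.

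**Remark 1.** The normalization of $r_i$ holds for seminorms, for elastic net penalties, and for distances to convex sets containing $0$. Without such a condition, the first round alone can cost order $G_rR$.

## III. Regret Upper Bound

### A. Algorithm ODCCP

The nodes maintain a common outer approximation of the epigraph of $r$, together with a log-concave density on it. The mean of this density is the next candidate decision. A candidate that lies too far below the graph of $r$ is replaced by $0$ and yields a cut.

This combines the center-of-gravity method [16], used in [9], with the exponential-weights form of mirror descent [17]. We set the temperature so that each cut pays for the epoch in which the nodes play $0$.

**Algorithm 1** (ODCCP: Online Distributed Composite Cutting Plane).

*Input:* step size $\eta$, temperature $\mu$, tolerance $\rho$, and $n=\lfloor T/\Delta\rfloor$.

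*Initialize:* $P_1=\mathcal K\times[0,2G_\ell R]$ and $y_0=0$.

For epochs $s=1,\dots,n$:

1. Every node computes the mean $(z_s,h_s)$ of the density $p_s\propto e^{-V_s/\mu}$ on $P_s$, where
$$V_s(x,h)=\frac{\omega(x)}\eta+sh+\sum_{1\le a\le s-3}\langle\hat g_a,x\rangle .$$
2. Every node plays $y_{s-1}$ throughout the epoch.
3. Meanwhile, the network computes $\hat r_s$, $\hat v_s$ and, if $s\ge3$, $\hat g_{s-2}$.
4. If $\hat r_s\le h_s+2\rho$, the candidate is *accepted*: $y_s=z_s$ and $P_{s+1}=P_s$. Otherwise it is *rejected*: $y_s=0$ and
$$P_{s+1}=P_s\cap\{(x,h):h\ge h_s+\langle\hat v_s,x-z_s\rangle\}.$$

In any remaining rounds, every node plays $0$.

The quantities in step 3 are rounded averages. Let $v_s=\frac1m\sum_i\nabla r_i(z_s)$, where $\nabla$ denotes any subgradient. If $z_s$ is accepted, let $g_s$ be the average of $\nabla\ell_{i,t}(z_s)$ over all nodes and all rounds of epoch $s+1$. Otherwise let $g_s=\hat g_s=0$. The nodes round their contributions to a fixed grid so that
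$$
|\hat r_s-r(z_s)|\le\rho,\qquad \|\hat v_s-v_s\|_*\le\frac{\rho}{2R},\qquad\|\hat g_s-g_s\|_*\le\frac\rho{2R}.\tag2
$$
Since $z_s$ is interior to $\mathcal K$, the subgradients have dual norms at most $G_r$ and $G_\ell$, respectively.

### B. Main Convergence Results

**Theorem 1.** *Let Assumptions 1–4 hold and let $T\ge\Delta$. Run Algorithm 1 with*
$$\eta=\frac{D_\omega}{G_\ell\sqrt{72n}},\qquad\mu=5G_\ell R,\qquad\rho=\frac{G_\ell R}n .$$
*Then, for every node $j$,*
$$
\mathrm{Reg}_j(T)\le17D_\omega G_\ell\sqrt{\Delta T}+G_\ell R\Delta\Big(20+5(d+1)\ln\frac{(1+\kappa)T}\Delta\Big).
$$
*Messages of $b=O\big(d\ln(2dmT(1+\kappa))\big)$ bits suffice.*

### C. Discussions

*Comparison with distributed mirror descent:* With its best step size, the bound of [5] is of order $D_\omega(G_\ell+G_r)\sqrt{m^2BT/\zeta}$, where $\zeta$ is the smallest positive mixing weight. Theorem 1 removes $G_r$ from this term. It also needs neither a Lipschitz gradient of $\omega$ nor convexity of the Bregman divergence in its second argument. In return, each node must compute the mean of a log-concave density.

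*Private constraints:* Let $r_i=G_r\operatorname{dist}(\cdot,\mathcal K_i)$ for private convex sets containing $0$. Every decision satisfies $r(y_s)\le5G_\ell R$, so it lies within $5mR/\kappa$ of each $\mathcal K_i$. Thus the violation in every round can be made polynomially small at a logarithmic cost.

### D. Proof of Theorem 1

For the analysis, define $p_s$ for $0\le s\le n+2$ as in step 1, with $P_0=P_1$ and $P_{n+2}=P_{n+1}$. Put
$$J_s=\mathrm{KL}(p_{s+1}\|p_s),\qquad \delta_s=\|z_{s+1}-z_s\|.$$
The first lemma bounds each $J_s$ from below, and the second bounds their sum from above.

**Lemma 1.** *We have $\mu J_s\ge\delta_s^2/(2\eta)$. If $z_s$ is rejected, then also $J_s\ge0.45$.*

*Proof:* See Appendix A.

**Lemma 2.** *With $\varepsilon=1/(n(1+\kappa))$,*
$$
\sum_{s=1}^{n-1}\big(h_s-r(x^\star)+\langle\hat g_s,z_{s+3}-x^\star\rangle\big)+\mu\sum_{s=1}^{n+1}J_s\le\frac{D_\omega^2}\eta+\mu\ln\frac2{\varepsilon^{d+1}}+10G_\ell R .
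$$

*Proof:* See Appendix B.

Fix $1\le s\le n-1$. If $z_s$ is accepted, convexity and (2) bound the average regret in epoch $s+1$ by
$$h_s-r(x^\star)+\langle\hat g_s,z_s-x^\star\rangle+4\rho .$$
If $z_s$ is rejected, the same bound holds after adding $G_\ell R$, because $r(0)=0\le h_s$ and $\hat g_s=0$. The first epoch and the rounds after epoch $n$ together cost at most $2G_\ell R\Delta$.

Since $\|\hat g_s\|_*\le2G_\ell$, replacing $z_s$ by $z_{s+3}$ costs at most $2G_\ell(\delta_s+\delta_{s+1}+\delta_{s+2})$. Averaging the two inequalities of Lemma 1 gives
$$\mu J_s\ge\frac{\delta_s^2}{4\eta}+G_\ell R\,\mathbf 1\{z_s\text{ is rejected}\}.$$
The costs of rejections therefore cancel when we apply Lemma 2, and
$$
\frac{\mathrm{Reg}_j(T)}\Delta\le\frac{D_\omega^2}\eta+\sum_{s=1}^{n+1}\Big(6G_\ell\delta_s-\frac{\delta_s^2}{4\eta}\Big)+\mu\ln\frac2{\varepsilon^{d+1}}+16G_\ell R .
$$
The sum is at most $72\eta G_\ell^2n$. Substituting the parameters gives the regret bound.

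Finally, use coordinates in an Auerbach basis, for which the basis vectors and coordinate functionals have norm one. Grid spacings $\rho/(2Rd)$ for vectors and $\rho$ for values ensure (2). Each partial sum then consists of $2d+1$ integers of magnitude $O(dmn(1+\kappa))$. ∎

## IV. Lower Bounds

### A. Main Results

All the bounds in this section come from the following problem.

**Problem $\mathsf{LIN}(N,k)$.** Alice holds $A_1\in\mathbb R^{N\times N}$ and Bob holds $A_2\in\mathbb R^{N\times N}$, with
$$\|A_1\|,\|A_2\|\le1,\qquad\|(A_1+A_2)^{-1}\|\le k .$$
Both know a unit vector $v$. With probability at least $1/2$, Alice must output $x$ such that $\|(A_1+A_2)x-v\|\le1/2$.

**Theorem 2.** *For every sufficiently large even $N$ and every $k\ge\ln^6N$, any protocol for $\mathsf{LIN}(N,k)$ has cost at least*
$$c\,\frac{N\min\{k,N\}}{\ln^4N}.$$

**Corollary 1.** *Let $d$ be sufficiently large and $0<\epsilon\le1/(6\ln^6d)$. Suppose that, for all convex $1$-Lipschitz functions $F_1$ and $F_2$ on the unit ball of $\mathbb R^d$, held by Alice and Bob, a protocol gives Alice an $\epsilon$-minimizer of $F_1+F_2$ with probability at least $1/2$. Then its cost is at least*
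$$c\,\frac{d\min\{1/\epsilon,d\}}{\ln^4d}.$$

*Proof:* Let $N$ be the largest even integer with $2N\le d$, and let $k=1/(6\epsilon)$. Given an instance of $\mathsf{LIN}(N,k)$, set
$$F_1(x,y)=\frac{\|y-A_1x\|}{\sqrt2},\qquad F_2(x,y)=\frac{\|y+A_2x-v/(2k)\|}{\sqrt2}.$$
Both functions vanish at $x=(A_1+A_2)^{-1}v/(2k)$, $y=A_1x$, which lies in the unit ball. Hence an $\epsilon$-minimizer satisfies $\|(A_1+A_2)(2kx)-v\|\le2\sqrt2k\epsilon<1/2$. Theorem 2 now applies. ∎

For the online problem, take two stars with $\lceil m/2\rceil$ and $\lfloor m/2\rfloor$ nodes and join their centers. Let node 1 be the first center. Activate all edges in the rounds divisible by an integer $\tau\ge1$. This network satisfies Assumption 1 with $\Delta=3\tau$.

**Theorem 3.** *Let $m\ge2$ and $T\ge\Delta$. Let $d$ be sufficiently large, $\kappa\ge12\ln^6d$, and $\mathcal K$ the Euclidean ball of radius $R$. For every randomized algorithm with $b$-bit messages on this network, there are regularizers and losses, fixed in advance and satisfying Assumption 3, such that*
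$$
\mathbb E\,\mathrm{Reg}_1(T)\ge c\,G_\ell R\min\Big\{T,\ \sqrt{\Delta T}+\frac{\Delta\,d\min\{\kappa,d\}}{b\ln^4d}\Big\}.
$$

### B. Discussions

*Minimax regret:* Take $\kappa\ge d$ and $b$ of the order stated in Theorem 1. Always playing $0$ gives regret at most $G_\ell RT$. Over networks satisfying Assumption 1, Theorems 1 and 3 therefore identify the minimax regret on the Euclidean ball as
$$G_\ell R\min\{T,\ \sqrt{\Delta T}+\Delta d\},$$
up to constants and logarithmic factors in the last term. Private regularizers stop affecting the order of the regret at $T\approx\Delta d^2$, and no algorithm can guarantee this substantially earlier.

*Quadratic objectives:* With $\sigma=1/(64k^2)$, give the parties
$$\|y-A_1x\|^2+\sigma\|(x,y)\|^2\quad\text{and}\quad\|y+A_2x-v\|^2+\sigma\|(x,y)\|^2 .$$
Each has condition number at most $\chi=128k^2+1$. Their sum has minimum at most $1/16$, and any point of value at most $1/8$ solves $\mathsf{LIN}(N,k)$. Thus strongly convex quadratics already require $\tilde\Omega(d\min\{\sqrt\chi,d\})$ bits, for $k$ in the range of Theorem 2.

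### C. Proof of Theorem 2

We give the parties Gaussian matrices with an unknown correlation $\theta$. The expected output of a cheap protocol must vary very smoothly with $\theta$. A linear solver, however, lets the parties estimate the mean eigenvalue density of the sum of their matrices. That density has small ripples at the scale of the eigenvalue spacing, and reproducing them takes nearly quadratic communication.

Call jointly Gaussian vectors $X,Y$ *$\theta$-correlated* if each is standard and $\mathbb E[XY^\top]=\theta I$. Let $\gamma$ be standard Gaussian measure. Let $T_z$ be the operator that multiplies the degree-$j$ Hermite component of a function by $z^j$. Beckner's theorem [18] states that, in every dimension,
$$
\|T_{\mathrm i\sqrt{p-1}}\,f\|_{L^{p/(p-1)}(\gamma)}\le\|f\|_{L^p(\gamma)},\qquad1<p\le2.\tag3
$$

**Lemma 3.** *Consider a protocol of cost $C$ whose output lies in $[-1,1]$ and is determined by the transcript and the public coins. Let $\Pi(\theta)$ be its expected output on $\theta$-correlated inputs. Then $\Pi$ extends analytically to the open unit disc, and*
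$$|\Pi(\alpha+\mathrm i\beta)|\le2^{4C\beta^2}\qquad\text{for all real }\alpha,\beta\text{ with }|\alpha|,|\beta|<1/2 .$$

*Proof:* Fix the coins. Let $\mathcal X_l\times\mathcal Y_l$ be the product sets of the protocol, with outputs $o_l$. Then
$$\Pi(\theta)=\sum_lo_l\int\mathbf 1_{\mathcal X_l}\,T_\theta\mathbf 1_{\mathcal Y_l}\,d\gamma .$$
By Cauchy–Schwarz, this is a power series whose coefficients have absolute sum at most $2^C$. The same is true after averaging over the coins.

For $0<\beta<1$, put $p=1+\beta^2$. The numbers $\gamma(\mathcal X_l)\gamma(\mathcal Y_l)$ sum to one, so Hölder's inequality and (3) give
$$
|\Pi(\mathrm i\beta)|\le\sum_l\big(\gamma(\mathcal X_l)\gamma(\mathcal Y_l)\big)^{1/p}\le2^{C(1-1/p)}\le2^{C\beta^2}.\tag4
$$
The final bound survives averaging over the coins. It holds for $\beta<0$ by conjugation and trivially for $\beta=0$.

For general $\alpha$, let the parties draw a public standard Gaussian vector $Z$ and run the protocol on
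$$\sqrt{|\alpha|}\,Z+\sqrt{1-|\alpha|}\,X\quad\text{and}\quad\operatorname{sgn}(\alpha)\sqrt{|\alpha|}\,Z+\sqrt{1-|\alpha|}\,Y .$$
The new protocol has cost $C$ and expected output $\Pi(\alpha+(1-|\alpha|)\theta)$. This identity extends analytically to complex $\theta$. Apply (4) to the new protocol at $\theta=\mathrm i\beta/(1-|\alpha|)$. ∎

**Remark 2.** Lemma 3 implies $|\Pi'(0)|=O(\sqrt C)$. Bounds of that kind are known from Gap-Hamming, correlation estimation and Fourier growth [19]–[21], and shifting the correlation with public coins is used in [20]. Our argument needs the full bound in the complex plane, because the ripples are only polynomially large.

Equip the Hermitian $n\times n$ matrices with the inner product $\operatorname{tr}(XY)$. A standard Gaussian element of this space is a GUE matrix. We use two standard facts [22].

- Its norm is at most $3\sqrt n$ except with probability $O(e^{-cn})$.
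- Its eigenvalues form a determinantal process with kernel $\sum_{j<n}\psi_j(x)\psi_j(y)$. Here $\psi_j(x)\propto\mathrm{He}_j(x)e^{-x^2/4}$ are the orthonormal Hermite functions.

The mean eigenvalue density, of total mass $n$, is therefore $\Lambda=\sum_{j<n}\psi_j^2$. Its oscillation is classical, and we need the following elementary form.

**Lemma 4.** *We have $\Lambda\le\sqrt n$ and $|\Lambda'|\le n$. For large $n$, every subinterval of $[0,\sqrt{2n}]$ of length $5/\sqrt n$ contains points $x_-<x_0<x_+$ with*
$$\Lambda(x_0)-\Lambda(x_\pm)\ge c/\sqrt n .$$

*Proof:* See Appendix C.

If $X,Y$ are $\theta$-correlated GUE matrices, then $(X+Y)/\sqrt2$ is distributed as $\sqrt{1+\theta}$ times a GUE matrix. Its mean eigenvalue density is
$$\Lambda_\theta(x)=\frac1{\sqrt{1+\theta}}\,\Lambda\Big(\frac x{\sqrt{1+\theta}}\Big).$$

**Lemma 5.** *Let $N=2n$ be large and $\ln^6N\le k\le N$. Suppose $\mathsf{LIN}(N,k)$ has a protocol of cost $C$. Then there is a protocol of cost*
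$$C'=O\Big(\frac{n\ln^3n}k\,(C+n\ln n)\Big)$$
*whose output lies in $[0,n^7]$ and is determined by the transcript and the public coins. On $\theta$-correlated GUE inputs, its expected output is $\Lambda_\theta(\sqrt n)+O(n^{-2})$, uniformly for $|\theta|\le1/2$.*

*Proof:* See Appendix D.

We now prove the theorem. A protocol for a given $k$ also works for smaller $k$, so assume $k\le N=2n$. Write the expected output in Lemma 5 as $n^7\Pi(\theta)$, and define
$$\tilde\Lambda(x)=\frac{\sqrt n}x\,n^7\,\Pi\Big(\frac n{x^2}-1\Big).$$
Put $j=\lceil20\log_2n\rceil$ and consider the complex disc $|x-\sqrt n|\le5j/\sqrt n$. On its real diameter, $\tilde\Lambda=\Lambda+O(n^{-2})$. On the whole disc, $|n/x^2-1|\le15j/n$. Lemma 3 therefore shows that $\tilde\Lambda$ is analytic there, with
$$|\tilde\Lambda|\le2n^7\,2^{900C'j^2/n^2}.$$

Suppose that $C'\le n^2/(1800j)$. Let $I$ be the real interval of length $5j/\sqrt n$ centered at $\sqrt n$. By Cauchy's estimates, the Taylor polynomial of $\tilde\Lambda$ of degree $j$ at $\sqrt n$ approximates it on $I$ to within
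$$2n^7\,2^{j/2}\,2^{-j}\le2n^{-3}.$$
This real polynomial is thus within $O(n^{-2})$ of $\Lambda$ on $I$.

Divide $I$ into $j$ equal intervals. By Lemma 4, the polynomial is nonconstant and has a local maximum in the interior of each interval. This is impossible, since its derivative has degree at most $j-1$.

Hence $C'\ge cn^2/\ln n$. By Lemma 5,
$$C+n\ln n\ge c\,nk/\ln^4n .$$
Since $k\ge\ln^6N$, the term $n\ln n$ can be absorbed. ∎

### D. Proof of Theorem 3

By scaling, take $R=1$. It suffices to prove the two terms of the bound separately.

The first term comes from the standard delay argument, as in [6]. Set all regularizers to zero. In the $s$th complete interval of $\tau$ rounds, give the nodes of the second star the loss $G_\ell\xi_s\langle e_1,x\rangle$, where the $\xi_s$ are independent random signs. All other losses are zero. The decisions of node 1 in that interval are independent of $\xi_s$. By Khintchine's inequality, its expected regret is at least
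$$\frac{G_\ell\tau}3\,\mathbb E\Big|\sum_s\xi_s\Big|\ge cG_\ell\sqrt{\Delta T}.$$
Some fixed choice of signs attains this bound.

For the second term, let $N$ be the largest even integer with $2N+1\le d$, and let $k=\kappa/12$. Take an instance of $\mathsf{LIN}(N,k)$ and use variables $(u,x,y)\in\mathbb R\times\mathbb R^N\times\mathbb R^N$. Give every node the loss $-G_\ell u$ in every round. Give the nodes of the first and second star, respectively, the regularizers
$$\frac{G_r}2\|y-A_1x\|\qquad\text{and}\qquad\frac{G_r}2\|y+A_2x-uv/k\| .$$
Assumption 3 holds, and the objective $f_t=f$ does not depend on $t$. Each star has at least $m/3$ nodes, so
$$
f(u,x,y)\ge-G_\ell u+\frac{G_r}6\|(A_1+A_2)x-uv/k\| .\tag5
$$
The feasible point $u=1/2$, $x=(A_1+A_2)^{-1}v/(2k)$, $y=A_1x$ shows that $\min_{\mathcal K}f\le-G_\ell/2$.

Let $C_0$ be the lower bound in Theorem 2, and put $T_0=\min\{T,\lfloor\tau C_0/(4b)\rfloor\}$. If $T_0=0$, the second term is dominated by the first. Otherwise, suppose that the expected regret is at most $G_\ell T_0/8$ on every such instance.

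The regret in each round is nonnegative. By convexity and Markov's inequality, the average $(u,x,y)$ of the first $T_0$ decisions of node 1 satisfies $f(u,x,y)\le-G_\ell/4$ with probability at least $1/2$. In that event, (5) gives $u>0$ and
$$\|(A_1+A_2)(kx/u)-v\|\le6k/\kappa=1/2 .$$

Alice and Bob can each simulate one star for $T_0$ rounds by exchanging at most $2bT_0/\tau\le C_0/2$ bits. This contradicts Theorem 2. Some instance therefore has expected regret greater than $G_\ell T_0/8$. ∎

## V. Conclusion

With messages of $O(d)$ numbers, private regularizers add $\tilde O(\Delta d)$ to the regret of distributed online optimization. This is optimal up to logarithmic factors when $G_r\ge dG_\ell$. The lower bound rests on the fact that two-party convex optimization requires nearly $d^2$ bits.

Three questions remain. The logarithmic factors have not been optimized. The regret bounds do not match throughout the range $G_r<dG_\ell$, $T<\Delta d^2$. Finally, Algorithm 1 uses exact means, and we have not analyzed an implementation by sampling.

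## Appendix A: Proof of Lemma 1

Let $\|g\|_*=1$. By Assumption 4, $\omega(x)-\frac12\langle g,x\rangle^2$ is convex. Marginals of log-concave functions are log-concave. Under $p_s$, the variable $\xi=\langle g,x\rangle$ therefore has density $e^{-\xi^2/(2\eta\mu)}$ times a log-concave function.

Such a density has variance at most $\eta\mu$, by the Brascamp–Lieb inequality [23]. The same holds for all its exponential tilts. Integrating twice gives
$$\ln\mathbb E_{p_s}e^{a\langle g,x-z_s\rangle}\le\eta\mu a^2/2 .$$
The variational formula for relative entropy now yields
$$J_s\ge a\langle g,z_{s+1}-z_s\rangle-\eta\mu a^2/2 .$$
Optimizing over $a$ and $g$ proves the first claim.

For a log-concave density, any half-space containing the mean has probability at least $1/e$ [24]. If $z_s$ is rejected, the cut passes through the mean of $p_s$, so $p_s(P_{s+1})\le1-1/e$. Since $p_{s+1}$ is supported on $P_{s+1}$, we get $J_s\ge-\ln(1-1/e)>0.45$. ∎

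## Appendix B: Proof of Lemma 2

Let $\Phi_s=-\mu\ln\int_{P_s}e^{-V_s/\mu}$. For every density $p$ on $P_s$,
$$
\mathbb E_pV_s+\mu\int p\ln p=\Phi_s+\mu\,\mathrm{KL}(p\|p_s).\tag6
$$
Apply (6) with $p=p_{s+1}$ at indices $s$ and $s+1$, subtract, and sum over $s$. This gives
$$
\Phi_{n+2}-\Phi_0=\sum_{s=1}^{n+2}h_s+\sum_{s=1}^{n-1}\langle\hat g_s,z_{s+3}\rangle+\mu\sum_{s=0}^{n+1}J_s.\tag7
$$

No cut removes a point of the epigraph of $r$. Indeed, if $z_s$ is rejected, then (2) shows that for every $x\in\mathcal K$,
$$r(x)\ge\hat r_s+\langle\hat v_s,x-z_s\rangle-2\rho>h_s+\langle\hat v_s,x-z_s\rangle .$$

Comparing $x^\star$ with $0$ in (1) gives $r(x^\star)\le G_\ell R$. Consider the set
$$Q=\big((1-\varepsilon)x^\star+\varepsilon\mathcal K\big)\times\big[r(x^\star)+\varepsilon G_rR,\ r(x^\star)+\rho\big].$$
It lies in $P_0$ and, by convexity, in the epigraph of $r$. Hence $Q\subseteq P_{n+2}$. Its volume is $\frac12\varepsilon^{d+1}\operatorname{vol}P_0$.

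Apply (6) at index $n+2$ to the uniform density on $Q$, and use $\Phi_0\ge\min_{\mathcal K}\omega/\eta-\mu\ln\operatorname{vol}P_0$. We obtain
$$
\Phi_{n+2}-\Phi_0\le\frac{D_\omega^2}\eta+\mu\ln\frac2{\varepsilon^{d+1}}+(n+2)\big(r(x^\star)+\rho\big)+\sum_{s=1}^{n-1}\langle\hat g_s,x^\star\rangle+4n\varepsilon G_\ell R .
$$
Here $(n+2)(r(x^\star)+\rho)\le(n-1)r(x^\star)+6G_\ell R$ and $n\varepsilon\le1$. Combine this with (7) and discard the nonnegative terms $\mu J_0,h_n,h_{n+1},h_{n+2}$. ∎

## Appendix C: Proof of Lemma 4

The Hermite functions satisfy
$$\psi_j'=\tfrac12\big(\sqrt j\,\psi_{j-1}-\sqrt{j+1}\,\psi_{j+1}\big)=\sqrt j\,\psi_{j-1}-\tfrac x2\psi_j .$$
The first expression telescopes to give $\Lambda'=-\sqrt n\,\psi_n\psi_{n-1}$. Integrating and applying Cauchy–Schwarz yields $\Lambda\le\sqrt n$. The same bound for $n+1$ gives $\psi_n^2+\psi_{n-1}^2\le\sqrt{n+1}$, and hence $|\Lambda'|\le n$.

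Write $\psi=\psi_n$ and $q=n-x^2/4$. The Hermite equation is $\psi''=-(q+\frac12)\psi$. We have
$$
\begin{aligned}
\Lambda&=\psi'^2+q\psi^2,&\Lambda'&=-\psi\psi'-\tfrac x2\psi^2,\\
\Lambda''&=-\psi'^2+q\psi^2-x\psi\psi',\quad&\Lambda'''&=4q\psi\psi'-x\psi'^2+xq\psi^2 .
\end{aligned}
$$
The formula for $\Lambda'$ follows from the second expression for $\psi_n'$. The formula for $\Lambda$ holds because both sides have the same derivative and vanish at infinity. The other two follow by differentiation.

On $[0,\sqrt{2n}]$ we have $n/2\le q\le n$, and so
$$
|\Lambda'|\le\frac3{\sqrt{2n}}\,\Lambda,\qquad|\Lambda'''|\le4\sqrt n\,\Lambda.\tag8
$$
Thus $\Lambda$ varies by a factor of at most $e^3$ on this interval. The function $\Lambda$ is even, with $\int\Lambda=n$ and $\int x^2\Lambda=\mathbb E\operatorname{tr}X^2=n^2$. By Markov's inequality, the interval has mass at least $n/4$. Therefore $\Lambda\ge c\sqrt n$ throughout it.

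Put $a=1/(4\sqrt n)$. By Sturm comparison, every closed subinterval of length $\pi\sqrt{2/n}$ contains a zero of $\psi$. Since $\pi\sqrt2+\frac12<5$, every subinterval of length $5/\sqrt n$ contains a zero $x_0$ together with both points $x_\pm=x_0\pm a$.

At this zero, $\Lambda'(x_0)=0$ and $\Lambda''(x_0)=-\Lambda(x_0)$. By (8), $|\Lambda'''|\le8\sqrt n\,\Lambda(x_0)$ on $[x_-,x_+]$. Taylor's theorem gives
$$\Lambda(x_0)-\Lambda(x_\pm)\ge\Lambda(x_0)\Big(\frac{a^2}2-\frac{8\sqrt n\,a^3}6\Big)=\frac{\Lambda(x_0)}{96n}\ge\frac c{\sqrt n}.\qquad∎$$

## Appendix D: Proof of Lemma 5

Alice holds $X$ and Bob holds $Y$. Define
$$
H=\frac{X+Y}{\sqrt2}-\sqrt n\,I,\qquad w=\frac{5\sqrt n}k,\qquad S=\big(w^2(H^2+w^2I)^{-1}\big)^L,
$$
where $L=\lceil30\log_2n\rceil$. Note that $1/n\le w^2\le n$.

The parties will reconstruct $S$, which is nearly of low rank, and read off the eigenvalues of $H$ near zero. We analyze the protocol on the event $\|X\|,\|Y\|\le3\sqrt n$. On all other inputs, every call and message is truncated to its stated length.

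**(a) Accurate solves.** Identify $\mathbb C^n$ with $\mathbb R^N$. The matrices
$$A_1=\frac{X/\sqrt2}{5\sqrt n},\qquad A_2=\frac{Y/\sqrt2-\sqrt n\,I\pm\mathrm iwI}{5\sqrt n}$$
form an instance of $\mathsf{LIN}(N,k)$, because $\|(H\pm\mathrm iwI)^{-1}\|\le1/w$.

Given a public unit right-hand side, the parties use iterative refinement. They call the solver, with fresh coins, on the normalized public residual. A correct answer has norm at most $2k$. Alice rounds her answer to within $1/100$ and sends it, and the parties exchange its products with $A_1$ and $A_2$ to accuracy $n^{-40}$. These messages take $O(n\ln n)$ bits. The parties keep the correction if the computed residual is at most $0.6$ times the previous one in norm.

Each attempt succeeds with conditional probability at least $1/2$. The accumulated rounding error in the residual is at most $2n^{-40}\sum_{l\ge0}0.6^l$. By a Chernoff bound, $O(\ln n)$ attempts give true residual $O(n^{-40})$, except with probability $n^{-12}$.

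The parties can thus apply either contraction $w(H\pm\mathrm iwI)^{-1}$ to a public vector $v$, with a public result and error $O(n^{-40})\|v\|$. Since $S$ is a product of $2L$ such contractions, they can compute $Sv$ with error at most $n^{-35}\|v\|$, using
$$O\big((C+n\ln n)\ln^2n\big)\text{ bits}.\tag9$$

**(b) Approximate rank.** By Lemma 4, $\Lambda_\theta\le\sqrt{2n}$. The number $\nu$ of eigenvalues of $H$ in $[-w,w]$ therefore has mean at most $15n/k$. By Hadamard's determinant inequality, each correlation function of the eigenvalues is at most the product of the one-point densities. With $t=\lceil90n/k+9\log_2n\rceil$, it follows that
$$\mathbb P(\nu\ge t)\le\mathbb E\binom\nu t\le\frac{(15n/k)^t}{t!}\le2^{-t}\le n^{-9}.$$
Also, $t\le n$ and $t=O(n\ln n/k)$.

Assume $\nu<t$. Let the columns of $U$ be the corresponding orthonormal eigenvectors, and put $S_1=SUU^*$. Then $\|S-S_1\|\le2^{-L}\le n^{-30}$.

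**(c) Reconstruction.** We use the randomized range finder of [25]. The parties draw a public $n\times t$ standard complex Gaussian matrix $\Gamma$. They compute an approximation $W$ of $S\Gamma$ and take an orthonormal basis $Q$ of its range. They then compute an approximation $W'$ of $SQ$ and set $\hat S=QW'^*$. This takes at most $2t$ applications of (9), which gives the stated cost.

For the analysis, let $Z=(U^*\Gamma)^+U^*$, where $+$ denotes the pseudoinverse. Then $S_1\Gamma Z=S_1$. Conditional on $H$, the matrix $U^*\Gamma$ is standard complex Gaussian. Each diagonal entry of $(U^*\Gamma\Gamma^*U)^{-1}$ is the reciprocal of a Gamma variable of shape $t-\nu+1$. Hence
$$\mathbb E\big[\|Z\|_F^2\mid H\big]=\frac\nu{t-\nu}\le n .$$

Except with probability $O(n^{-9})$, we therefore have $\|Z\|\le n^5$ and $\|\Gamma\|\le n$, and both $W$ and $W'$ have error at most $n^{-30}$. In that event,
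$$\|S-WZ\|\le\|S-S_1\|\big(1+\|\Gamma\|\|Z\|\big)+\|S\Gamma-W\|\|Z\|\le3n^{-24}.$$
The range of $WZ$ lies in that of $Q$, so $\|S-QQ^*S\|\le3n^{-24}$. Consequently, $\|S-\hat S\|\le4n^{-24}$.

**(d) Output.** Put $w_0=n^{-6}$ and
$$\varphi(y)=\frac{w_0/\pi}{w^2(y^{-1/L}-1)+w_0^2},\qquad0<y\le1 .$$
If $\lambda_1,\dots,\lambda_n$ are the eigenvalues of $H$, then
$$\operatorname{tr}\varphi(S)=\frac1\pi\sum_l\frac{w_0}{\lambda_l^2+w_0^2}.\tag{10}$$
The protocol clips each singular value of $\hat S$ to $[1/2,1]$ and outputs the sum of $\varphi$ over the clipped values. Both the output and (10) always lie in $[0,n^7]$.

The function $\varphi$ is $4n^{19}$-Lipschitz on $[1/2,1]$ and is at most $Ln^{-5}$ on $(0,1/2]$. By Weyl's inequality for singular values, the output differs from (10) by $O(Ln^{-4})$ whenever (a)–(c) succeed. They fail with probability $O(n^{-9})$, so the two expectations differ by $O(n^{-2})$.

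Finally, the expectation of (10) is $\mathbb E\,\Lambda_\theta(\sqrt n+w_0\xi)$ for a standard Cauchy variable $\xi$. By Lemma 4, this differs from $\Lambda_\theta(\sqrt n)$ by at most
$$2n\,\mathbb E\min\{1,w_0|\xi|\}=O(n^{-5}\ln n).\qquad∎$$
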